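# Accept-if-Better Updates Can Make Sliding-Window Koopman Learning Inconsistent: A Logarithmic Law for the Worst Steady-State Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a safeguard recently proposed for online Koopman learning. A new batch of snapshots replaces the oldest one only if the refitted model describes the new batch at least as well as the current model does. We consider a fixed dictionary and independent, identically distributed batches. Each batch is exciting, and its residual has norm at most 1 and mean square at most $\sigma^2$. Without the test, the model error vanishes as the window grows. We prove that, with the test, it can converge to $(1+o(1))/\ln(1/\sigma^2)$, which exceeds every positive power of $\sigma$ as $\sigma\to0$. An error of the same order occurs for symmetric noise that is independent of the regressors. Under a no-tie condition, we prove a matching upper bound in every dimension whenever the learner settles, meaning that it changes negligibly over one window. The constant is sharp for orthonormal regressors. Applying the test to the deployed model, while always sliding the data, restores consistency.

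**Keywords:** Koopman operator; System identification; Sliding window; Selective update; Asymptotic bias.

## 1. Introduction

Extended dynamic mode decomposition (EDMD) [2] fits a linear predictor to lifted snapshots of a nonlinear system. For independent samples it converges to the best predictor in the span of the dictionary [3], and finite-data rates are available [4]. Online versions follow a changing system by processing new snapshots as they arrive [5,6].

Zhang, Ren, Duan, Sun and Chen [1] observed that sliding the window does not always improve prediction. They therefore accept an update only if it does not increase the fitting error on the new batch. However, this test also decides which data are stored, and the stored data determine all later tests. Its cumulative effect does not appear to have been studied.

This paper asks what the tested window learns when the data distribution does not change at all. The contributions are as follows. All of them concern a fixed dictionary, independent batches with bounded residuals, and long windows.

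- First, we construct a zero-mean disturbance, with rare unit values of probability $p$, for which the model error converges to $1/(1+\ln(1/p))+O(p)$. We also construct a symmetric disturbance for which the learner concentrates on two wrong models, at a distance of the same order from the true one.
- Second, we prove that this order is the worst possible steady-state error in every dimension, for exciting batches without ties. The constant is determined for orthonormal regressors. This upper bound assumes that the learner settles. The lower bounds need no such assumption.
- Third, we show that consistency returns if the test selects only the deployed model.

Compared with the error bound in [1], which does not take the test into account, our results describe the data distribution that the test creates. The closest convergence theory known to us is that of Berberidis, Kekatos and Giannakis [7]. They prove convergence, under Gaussian noise, of least squares that skips small innovations, and they note its sensitivity to outliers. Their rule uses a prescribed threshold, whereas here each stored batch sets the threshold for its successor. In the Koopman setting, Gu et al. [8] compare threshold rules experimentally, and Lazar [9] proves input-to-state stability of an estimator that uses every sample. Random replacement within a set of points is also studied in the Jante's law process [10,11], which expels extreme points. The present test favors them.

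Three ideas in the proofs are classical: the Poisson law of record counts [12], the use of Helly's theorem in the centerpoint theorem [13], and the comparison of entrance and exit costs in metastability [14].

Section 2 states the problem. Section 3 gives the error bounds, and Section 4 presents the consistent mechanism. Section 5 contains examples, and Section 6 concludes. The proofs are in the appendices.

*Notation.* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $a\wedge b=\min(a,b)$, and $\mathrm{Poi}(L)$ denotes a Poisson variable of mean $L$.

## 2. Problem formulation

Consider a system with state $x_k\in\mathbb R^n$ and input $u_k$, and a fixed dictionary $g$ whose first $n$ components are the state. A *batch* $\xi=(Z,Y)$ consists of $b$ snapshots. The columns of $Z\in\mathbb R^{d\times b}$ are the regressors $(g(x_k),u_k)$, and those of $Y\in\mathbb R^{n\times b}$ are the successors $x_{k+1}$. The loss of a predictor $\Theta$ on $\xi$ is
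$$J_\xi(\Theta)=\|Y-\Theta Z\|^2 .$$

After $\tau$ updates, the window holds $M$ batches $\xi_\tau,\dots,\xi_{\tau+M-1}$, and $\Theta_\tau$ minimizes their total loss. This is the matrix $C_\tau[A_\tau\ B_\tau]$ of [1], with window width $w=Mb$.

When a batch $\xi$ is offered, a candidate $\Theta'$ is fitted to $\xi_{\tau+1},\dots,\xi_{\tau+M-1},\xi$. The test of [1] is
$$J_\xi(\Theta')\le J_\xi(\Theta_\tau).\tag{1}$$
If (1) holds, then $\xi_{\tau+M}=\xi$ and $\Theta_{\tau+1}=\Theta'$. Otherwise the window is unchanged and $\xi$ is dropped. We call $M$ consecutive updates a *sweep*.

**Remark 1.** The pseudocode in [1] does not specify what happens to a rejected batch, and dropping it is our reading. That algorithm also allows retraining of $g$ and skips batches whose loss is below a threshold. Both options are switched off here in order to isolate (1).

**Assumption 1.** The initial and offered batches are independent with a common law $\mu$. Let $\Theta^*$ minimize $\mathbb E J_\xi$, and put
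$$R=Y-\Theta^*Z,\qquad F=RZ^\top,\qquad G=ZZ^\top .$$
Every batch satisfies $I\preceq G\preceq\kappa I$ and $\|R\|\le1$. Moreover, $\mathbb E\|R\|^2\le\sigma^2$.

The residual $R$ may be noise or Koopman approximation error. In either case $\mathbb EF=0$, so the untested window has mean-square error at most $\kappa\sigma^2/M$.

Write $\Delta_\tau=\Theta_\tau-\Theta^*$. For nonnegative variables $X_\tau$, define
$$\operatorname{Av}X_\tau=\limsup_{M\to\infty}\ \limsup_{N\to\infty}\ \frac1N\sum_{\tau<N}\mathbb EX_\tau .$$
We say that $X_\tau$ *tends to* $c$ if $\operatorname{Av}|X_\tau-c|=0$.

The **objectives of this paper** are:

1. **Determine how large** the steady-state error $\operatorname{Av}\|\Delta_\tau\|$ can be for a given $\sigma$.
2. **Modify the mechanism** so that this error is zero.

## 3. Long-run error of the tested window

This section describes the test geometrically and then gives lower and upper bounds on the error.

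### 3.1 Preliminaries

Let $\bar G_\tau$ be the average of $G$ over the window, and let $\theta_\tau=(\Delta_\tau,\bar G_\tau)$. For $\theta=(\Delta,\bar G)$, define the *score* of a batch and an inner product by
$$s_\theta(\xi)=F-\Delta G,\qquad \langle U,V\rangle_\theta=\operatorname{tr}(U\bar G^{-1}V^\top).$$
The normal equations say that, at $\theta_\tau$, the scores in the window sum to zero.

**Lemma 1 (Geometry of the test).** Under Assumption 1, infinitely many updates occur almost surely, and $\|\Delta_\tau\|\le1$. If $s$ and $s'$ are the scores at $\theta_\tau$ of the oldest batch and of the offered batch $\xi$, then
$$\Big|\tfrac M2\big(J_\xi(\Theta_\tau)-J_\xi(\Theta')\big)-\langle s',s'-s\rangle_{\theta_\tau}\Big|\le\frac{16\kappa^3}{M}.\tag{2}$$

The proof is given in Appendix A. To first order, a batch is rejected when its score lies inside the ball with diameter $[0,s]$. Thus the test rejects batches that disagree with the model *less* than the outgoing batch does.

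The lower bounds use two models driven by independent zero-mean scalars $y\in[-1,1]$, one for each batch.

- *Repeated experiments.* For any $n$ and $b\ge d$, let $Z=[I_d\ 0]$ and $Y=\Theta^*Z+y\,e_1e_1^\top$. Here $\kappa=1$.
- *A single trajectory.* Let $g(x)=x$, $b=2$, $x_0=0$, and
$$x_{k+1}=(\gamma+y)u_k,\qquad (u_k)=(1,0,1,0,\dots),\tag{3}$$
where $\gamma+y\neq0$. The loss of $\Theta=[A\ B]$ is $(\gamma+y-B)^2+(\gamma+y)^2A^2$, so the fitted $A$ is zero. For $\gamma=2$, Assumption 1 holds with $\kappa=9$.

Let $y_\tau$ denote the value in the stored batch $\xi_\tau$. In both models, $\Delta_\tau$ vanishes except for one entry, which equals
$$m_\tau=\frac1M(y_\tau+\dots+y_{\tau+M-1}),$$
and the loss on an offered batch is $(y-m_\tau)^2$. We call this the *scalar model*, and also write $\mu$ for the law of $y$.

**Lemma 2 (Exact scalar test).** In the scalar model, $y$ is rejected if and only if it lies strictly between $y_\tau$ and
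$$\tilde m_\tau=\frac{2Mm_\tau-y_\tau}{2M-1}.$$
The number $\tilde m_\tau$ is a weighted average of the window, and $|\tilde m_\tau-m_\tau|\le 2/M$. In particular, the values $\pm1$ are never rejected.

The proof is given in Appendix A.

### 3.2 Lower bounds

Throughout, $L=\ln(1/p)$.

**Theorem 1 (Rare disturbances).** Let $0<p\le1/4$. In the scalar model, let $y=1$ with probability $p$. Otherwise, let $y$ be uniform on the interval of length $p/4$ centered at $-p/(1-p)$. Then $\mathbb Ey=0$ and $\mathbb Ey^2\le2p$, but $m_\tau$ tends to a number $m^*$ with
$$\Big|m^*-\frac1{1+L}\Big|\le2p .$$

The proof is given in Appendix B. Intuitively, a few stored ones lift $\tilde m_\tau$ above all the small values. A small value can then be replaced only by a lower value or by a one. Each position in the window therefore runs through record lows, and on average only $L$ of these occur between two ones. An event of probability $p$ ends up filling a fraction $1/(1+L)$ of the window.

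One might expect the bias to cancel for symmetric noise. It need not.

**Theorem 2 (Symmetry breaking).** In the scalar model, let $y$ take each of the values $\pm1,\pm\frac12$ with probability $p$, and otherwise be uniform on $[-p,p]$. For every sufficiently small $p$, we have $\mathbb Ey^2\le3p$, and $|m_\tau|$ tends to a number $m^*>0$. As $p\to0$,
$$m^*=\frac{1+o(1)}{12L}.$$

The proof is given in Appendix C. By symmetry $\mathbb Em_\tau=0$, yet the learner spends almost all of its time near $m^*$ or $-m^*$.

**Remark 2.** In both theorems, an offered batch is accepted with conditional probability at least $p$. The conclusions therefore also hold when time is counted in offered batches.

### 3.3 Upper bound

**Assumption 2 (No ties).** For every $\Delta$, the probability that two independent batches have the same score but different pairs $(F,G)$ is zero.

This holds if $G$ is deterministic, or if $R$ has a density given $Z$. We say that the learner *settles* if
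$$\operatorname{Av}\max_{0\le i\le M}\|\theta_{\tau+i}-\theta_\tau\|=0 .$$
This covers convergence to one model, rare switching among several models, and slow wandering.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that the learner settles. Then
$$\operatorname{Av}\|\Delta_\tau\|\le\frac{c+o(1)}{\ln(1/\sigma^2)}\qquad(\sigma\to0),$$
where $c=12\kappa^{3/2}\big(1+\ln(1+5nd)\big)$, and the $o(1)$ term depends only on $\sigma,\kappa,n,d$. If $\kappa=1$, the bound holds with $c=1$.

The proof is given in Appendix D.

**Corollary 1 (Worst steady-state error).** Fix $n$, $b\ge d$ and $\kappa\ge1$. Let $W(\sigma)$ be the supremum of $\operatorname{Av}\|\Delta_\tau\|$ over all laws that satisfy the hypotheses of Theorem 3. As $\sigma\to0$, $W(\sigma)$ has exact order $1/\ln(1/\sigma)$. This remains true if the residuals must be symmetric and independent of the regressors. Without that restriction, and for $\kappa=1$,
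$$W(\sigma)=\frac{1+o(1)}{\ln(1/\sigma^2)} .$$

*Proof.* Use repeated experiments, with $p=\sigma^2/2$ in Theorem 1 or $p=\sigma^2/3$ in Theorem 2. It remains to check that these learners settle. Since $m_\tau$ moves by at most $2/M$ per update, a deviation $\eta$ of $|m_\tau|$ from $m^*$ stays at least $\eta/2$ for $\lfloor\eta M/4\rfloor$ updates. Hence the largest deviation over a sweep also tends to zero. A change of sign forces a deviation of at least $m^*-2/M$, so the learners settle. ∎

### 3.4 Continuous disturbances

Rare disturbances make the error large, but they are not needed for inconsistency.

**Proposition 1.** In the scalar model, let $y$ have a continuous distribution function $\Phi$. If $m_\tau$ tends to $m$ and $\alpha=\Phi(m)\in(0,1)$, then
$$\alpha\int_m^\infty\ln\Big(1+\frac{1-\Phi(t)}{\alpha}\Big)dt=(1-\alpha)\int_{-\infty}^m\ln\Big(1+\frac{\Phi(t)}{1-\alpha}\Big)dt.\tag{4}$$

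The proof is given in Appendix E. Equation (4) takes the place of the least-squares equation $m=\mathbb Ey$.

## 4. A consistent update mechanism

The bias arises because one test selects both the model and the data. These decisions can be separated, as in the champion–challenger schemes used in machine learning (see, e.g., [15]).

Let $\Theta_t^{\rm w}$ be the least-squares fit to the last $M$ batches at time $t$, with no batch rejected. Start from $\hat\Theta_0=\Theta_0^{\rm w}$. Deploy $\hat\Theta_t=\Theta_t^{\rm w}$ if its loss on the newest batch is at most that of $\hat\Theta_{t-1}$. Otherwise keep $\hat\Theta_t=\hat\Theta_{t-1}$. As in [1], no change of model increases the loss on the newest batch.

**Proposition 2.** Under Assumption 1, for every $t$ and every $\eta\in(0,1]$,
$$\mathbb P\big(\|\hat\Theta_t-\Theta^*\|>\eta\big)\le\frac{288\,\kappa^4\sigma^2}{M\eta^6}.$$

The proof is given in Appendix F. The bound shows consistency and is not optimized.

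## 5. Examples

The following numbers come from the formulas above, not from simulation.

### 5.1 Rare actuator disturbances

Consider (3) with the disturbance of Theorem 1. The last column is accurate to within $2p$, apart from rounding.

| $p$ | RMS disturbance | Limiting error, untested | Limiting error, tested |
|---|---|---|---|
| $10^{-2}$ | 0.1 | 0 | 0.178 |
| $10^{-4}$ | 0.01 | 0 | 0.098 |
| $10^{-6}$ | 0.001 | 0 | 0.067 |

Take $\gamma=-0.05$ and $p=10^{-6}$. The realized input gain is within $2\cdot10^{-6}$ of $-0.05$ in all but one batch per million. The learned gain tends to about $+0.017$, so a controller designed from this model acts in the wrong direction.

### 5.2 A disturbance with a bounded density

Let $y$ have density $2$ on $(-\frac13,0)$ and $\frac12$ on $(0,\frac23)$, so that $\mathbb Ey=0$. At $m=0$, the two sides of (4) are
$$\tfrac43\big(\ln\tfrac32-\tfrac13\big)\approx0.096\qquad\text{and}\qquad\tfrac16\big(\ln3-\tfrac23\big)\approx0.072 .$$
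Hence the learner does not tend to the true model.

### 5.3 A noise-free time-varying plant

Lemma 2 is algebraic, so it also applies outside Assumption 1. Let the gain in (3) be 1 for one batch, 3 for the next $M-1$ batches, and 2 forever after, with $M\ge3$. Relative to $\gamma=2$, the initial window is $(-1,1,\dots,1)$, and every later value is $0$. Every later batch is rejected, and the learned gain remains $3-2/M$. The mechanism of Section 4 is exact $M$ batches after the last change.

## 6. Conclusion

For independent, exciting batches with bounded residuals and no ties, the accept-if-better test has a worst steady-state error of order $1/\ln(1/\sigma)$, even for symmetric noise. Testing only the deployed model removes this error. The error laws are asymptotic in the window length. The upper bound does not cover persistent oscillation within a sweep, dependent batches, or a retrained dictionary.

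## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix the $M-1$ retained batches. Let $\psi(\xi)$ be their total loss under the model fitted to them together with $\xi$. Optimality of $\Theta'$ gives
$$\psi(\xi)+J_\xi(\Theta')\le\psi(\xi_\tau)+J_\xi(\Theta_\tau).$$
Thus $\xi$ is accepted whenever $\psi(\xi)\ge\psi(\xi_\tau)$. This event has positive probability for $\mu$-almost every $\xi_\tau$. By induction, every update occurs, and the law of the window is absolutely continuous with respect to $\mu^{\otimes M}$.

The normal equations give $\sum_i\|\Delta_\tau Z_i\|^2=\sum_i\langle R_i,\Delta_\tau Z_i\rangle$, with sums over the window. By the Cauchy–Schwarz inequality,
$$M\|\Delta_\tau\|^2\le\sum_i\|\Delta_\tau Z_i\|^2\le\sum_i\|R_i\|^2\le M .$$
Whenever $\|\Delta\|\le1$, every score has norm at most $\sqrt\kappa+\kappa\le2\kappa$.

Let $\bar G'$ be the average of $G$ over the candidate window, and put $X=\Theta'-\Theta_\tau$. Subtracting the two sets of normal equations gives $X=(s'-s)\bar G'^{-1}/M$. Also,
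$$J_\xi(\Theta_\tau)-J_\xi(\Theta')=2\langle s',X\rangle-\operatorname{tr}(XGX^\top).$$
The matrices $\bar G'^{-1}$ and $\bar G_\tau^{-1}$ differ by at most $\kappa/M$ in operator norm, and $\|X\|\le4\kappa/M$. The change of inverse and the quadratic term each contribute at most $8\kappa^3/M$ to (2). ∎

*Proof of Lemma 2.* The candidate mean is $m'=m_\tau+(y-y_\tau)/M$, and
$$(y-m_\tau)^2-(y-m')^2=\frac{2M-1}{M^2}(y-y_\tau)(y-\tilde m_\tau).$$
In $\tilde m_\tau$, the oldest value has weight $1/(2M-1)$, and every other value has weight $2/(2M-1)$. Finally, $\tilde m_\tau-m_\tau=(m_\tau-y_\tau)/(2M-1)$. ∎

## Appendix B. Proof of Theorem 1

We use two standard facts.

- **Doeblin's bound.** If all rows of a Markov kernel dominate one measure of mass $c$, the kernel contracts total variation distance by the factor $1-c$.
- **Hoeffding–Azuma inequality.** A sum of $k$ adapted variables in $[-1,1]$ differs from the sum of their conditional means by $x$ or more with probability at most $2e^{-x^2/(2k)}$.

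Regard the window as $M$ *slots* that are overwritten cyclically. Call an interval $\mathcal I$ a *gap* if, for $\tilde m_\tau\in\mathcal I$, the conditional law of $y_{\tau+M}$ is a kernel $Q_{\mathcal I}(y_\tau,\cdot)$ that does not depend on $\tilde m_\tau$ or $M$.

**Lemma 3.** Suppose that $\mu\{1\}=p>0$. Fix finitely many gaps at positive distances from each other. Call an update *bad* if $\tilde m_\tau$ lies in none of them. If the long-run expected frequency of bad updates is $o(1/M)$, then
$$\operatorname{Av}\min_{\mathcal I}|m_\tau-m_{\mathcal I}|=0,$$
where $m_{\mathcal I}$ is the stationary mean of $Q_{\mathcal I}$.

*Proof.* Fix an integer $T$. If $\tilde m_\tau\in\mathcal I$, couple the slots with $M$ independent $Q_{\mathcal I}$-chains so that they agree until $\tilde m$ leaves $\mathcal I$. The increments of $\tilde m$ are at most $6/M$, so for large $M$ the exit occurs at a bad update. The average probability of a bad update in $[\tau,\tau+TM]$ tends to zero as $M\to\infty$.

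Since $Q_{\mathcal I}(y,\{1\})\ge p$, the mean of each chain after $T$ steps is within $2(1-p)^T$ of $m_{\mathcal I}$. The average of the chains has variance at most $1/M$. Let $M\to\infty$ and then $T\to\infty$. ∎

*Proof of Theorem 1.* Let $[v,v+p/4]$ be the support of the uniform part. Its points have modulus at most $2p$, which gives the moment bound. By Lemma 2, $\mathcal I=(v+p/4,1]$ is a gap.

Each stored value equals 1 with conditional probability at least $p$. Except with probability exponentially small in $M$, a given window therefore contains at least $pM/2$ ones. For large $M$, this implies $\tilde m_\tau\ge v+p/3$. Hence Lemma 3 applies.

Represent $y$ by a uniform variable $U\in[0,1]$. Values $U\le p$ represent 1, and $(p,1]$ is mapped increasingly onto the uniform part. Under $Q_{\mathcal I}$, the successor of 1 is uniform on $[0,1]$, and the successor of $U>p$ is uniform on $[0,U]$.

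After a visit to 1, the successive values of $-\ln U$ are thus the points of a unit-rate Poisson process, up to the first point beyond $L$. The return time to 1 is $1+\mathrm{Poi}(L)$. The stationary probability of 1 is the reciprocal of its mean, namely $1/(1+L)$. All other values have modulus at most $2p$. ∎

## Appendix C. Proof of Theorem 2

Call $\pm1,\pm\frac12$ *kicks*, and call the values in $[-p,p]$ *small*. The intervals $\mathcal I=(p,\frac12)$ and $-\mathcal I$ are gaps. We first analyze $Q_{\mathcal I}$ and then verify the hypothesis of Lemma 3. Throughout, $p$ is sufficiently small, and $M$ is large given $p$.

**Step 1: One slot.** Under $Q_{\mathcal I}$, the rejected values are as follows.

| Stored value | Rejected values |
|---|---|
| $\frac12$ | none |
| $1$ | $\frac12$ |
| small $y$ | small values above $y$ |
| $-\frac12$ | all small values |
| $-1$ | all small values and $-\frac12$ |

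Hence the successor $y'$ of $y$ satisfies
$$\big|\mathbb E[y'\mid y]-\tfrac16\mathbf 1\{y=-1\}\big|\le p.\tag{5}$$

Put $L'=\ln(1/(4p))$. As in Appendix B, the time from $\frac12$ to the next kick is $1+\mathrm{Poi}(L')$. That kick is uniform on the four values and independent of the time. From a small value the kick is again uniform, and the time is stochastically smaller.

Consider an excursion from $\frac12$ to the next visit to $\{\frac12,1\}$. Its mean length is $L+O(1)$. A stay at $-1$ has mean length $\frac32$ and ends the excursion, while $-\frac12$ is followed by a uniform kick. The expected number $v$ of visits to $-1$ therefore satisfies $v=\frac14\cdot\frac32+\frac14v$, so $v=\frac12$.

Starting from 1 changes the first transition by $p$ in total variation. The mean length is then still $L+O(1)$, and the expected number of visits is $\frac12+O(p)$. The stationary probability of $-1$ is thus $(1+o(1))/(2L)$. By (5),
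$$m_{\mathcal I}=\frac{1+o(1)}{12L}.$$

We also need a bound at finite times. Let $T_0=\lfloor11L\rfloor$. From any state, the chain visits $\frac12$ by time $2L$ with probability at least $\frac15$. Suppose that the first visit is at time $t\le2L$. The probability that the next nine kicks equal $\frac12$, and that the tenth equals $-1$ and occurs at time $T_0$, is
$$4^{-10}\,\mathbb P\big(\mathrm{Poi}(10L')=T_0-t-10\big).$$
The ratio $x=(T_0-t-10)/(10L')$ lies in $[0.9-o(1),1.1+o(1)]$. By Stirling's formula, the Poisson probability is
$$\exp\big(-10L'(x\ln x-x+1)-O(\ln L)\big)\ge e^{-0.06L}.$$
Thus, from any state, the chain is at $-1$ at time $T_0$ with probability at least $p^{1/10}$. By the Markov property, the same holds at all later times. Together with (5), this gives, from any state,
$$\text{mean after }j\text{ steps}\in\begin{cases}[-p,\ 0.17],&j\ge1,\\ [3p^{1/8},\ 0.17],&j>T_0.\end{cases}\tag{6}$$

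**Step 2: A favorable window.** Return to the actual learner, started from any window at time $t_0$. A *suffix sum* is the sum of the $i$ newest entries, for some $i\le M$. Call a window *upward* if all its suffix sums are at least $-pM$, and *downward* if they are all at most $pM$.

Every $\lceil1/(2p)\rceil$ consecutive sweeps contain an upward or downward window. To see this, let $S_t=\sum_{i<t}y_i$. If window $\tau$ is of neither type, then
$$\min_{\tau\le t<\tau+M}S_t+pM<S_{\tau+M}<\max_{\tau\le t<\tau+M}S_t-pM .$$
If this holds throughout a sweep, the range of $M$ consecutive partial sums shrinks by at least $2pM$. That range starts below $M$, which proves the claim.

For every window, the conditional mean of the next stored value has modulus at most $\frac16+p$. Indeed, $\pm1$ are always accepted. The accepted kicks are unbalanced only if exactly one of $\pm\frac12$ is accepted, and then the accepted mass is at least $3p$.

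Apply the Hoeffding–Azuma inequality and a union bound to the values stored during the next $(2+1/p)M$ updates. With probability tending to 1, every run of at most $M$ of them has a sum of modulus at most $M/5$.

Let $\tau_0$ be the first upward or downward window at or after $t_0+M$. It is a stopping time, and $\tau_0\le t_0+(2+1/p)M$. With probability tending to 1, uniformly in the starting window, its suffix sums have modulus at most $M/5$. By symmetry, we may assume that it is upward.

**Step 3: Entering the gap.** Put $k=\lceil5pM\rceil$ and $T=T_0+1$. Starting from the window at $\tau_0$, define a reference process with independent slots. In each of the first $T$ sweeps, the first $k$ slots are forced to equal 1. All other transitions follow $Q_{\mathcal I}$.

At an unforced update in the first $T$ sweeps, the window contains the $k$ forced ones. Any remaining original entries form a suffix, whose sum lies in $[-pM,M/5]$. By (6), $\mathbb Em_\tau\in[3p,0.4]$. After these sweeps, (6) gives $\mathbb Em_\tau\in[2p^{1/8},0.4]$.

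By the Hoeffding–Azuma inequality, the probability that $\tilde m_\tau\notin\mathcal I$ is at most $2e^{-Mp^2/2}$ in the first case and at most $2e^{-Mp^{1/4}/2}$ in the second. Let $N_M=\lceil e^{Mp^{1/4}/4}\rceil$. With probability tending to 1, the reference process has $\tilde m_\tau\in\mathcal I$ at every unforced update up to $\tau_0+N_M$.

Along these paths, the actual learner has the same transition law at unforced updates, and it makes each forced transition with probability at least $p$. Put $D_M=\lceil(T+2+1/p)M\rceil$. From any window at time $t_0$, there is therefore no bad update in $[t_0+D_M,t_0+N_M]$ with probability at least
$$q_M=\tfrac12p^{kT}\ge e^{-73pL^2M}.$$

**Step 4: Frequency of bad updates.** Start a trial at the first bad update. Start each further trial at the first bad update at least $D_M$ updates after the previous start. A trial contains at most $D_M$ bad updates. It lasts at least $N_M$ updates with conditional probability at least $q_M$.

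At most $N/N_M+1$ such long trials start before time $N$. The expected number of all trials started by then is thus at most $(N/N_M+1)/q_M$. The long-run frequency of bad updates is at most $D_M/(q_MN_M)$. This is exponentially small in $M$, because $73pL^2<p^{1/4}/4$ for small $p$. Lemma 3 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Let $\Omega$ be the compact set of all $\theta=(\Delta,\bar G)$ with $\|\Delta\|\le1$ and $I\preceq\bar G\preceq\kappa I$. Write $|\cdot|_\theta$ for the norm of $\langle\cdot,\cdot\rangle_\theta$, so that $\|U\|/\sqrt\kappa\le|U|_\theta\le\|U\|$.

Write $\xi'\equiv\xi$ if the two batches have the same pair $(F,G)$. Exchanging such batches leaves the model unchanged and is always accepted. For $\delta\ge0$, define the *level* of a batch by
$$\ell_\theta^\delta(\xi)=-\ln\mu\{\xi':\ \xi'\equiv\xi\ \text{ or }\ \langle s',s'-s\rangle_\theta>\delta\},$$
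where $s=s_\theta(\xi)$ and $s'=s_\theta(\xi')$. A batch of high level is hard to replace. As $\delta\downarrow0$, the level decreases to $\ell_\theta^0$.

We have
$$2\langle s',s'-s\rangle_\theta=|s'|_\theta^2-|s|_\theta^2+|s'-s|_\theta^2 .$$
By Assumption 2, it follows that $e^{-\ell_\theta^0(\xi)}\ge\mu\{\xi':|s'|_\theta\ge|s|_\theta\}$ for almost every $\xi$. The right side is at most $x$ with probability at most $x$. Therefore
$$\mu\{\ell_\theta^0\ge t\}\le e^{-t}.\tag{7}$$

The next lemma makes precise the following idea. The level of a slot rises by at most about one per sweep on average. A rare batch of low level resets this progress, so such batches are seldom stored.

**Lemma 4.** Assume the hypotheses of Theorem 3. Fix integers $1\le k_0\le K$ and positive constants $A,\delta_0,c_0,c_1,c_2$. Suppose that, for every $\theta\in\Omega$ and every integer $k\in[k_0,K]$, there is a set $S_{\theta,k}$ of batches such that:

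1. $\mu(S_{\theta,k})\le Ae^{-k}$.
2. $\ell_\theta^{\delta_0}\le k$ on $S_{\theta,k}$.
3. If a finite list of batches has a fraction $f$ in $S_{\theta,k}$ and has mean score $\bar s$ at $\theta$, then $\|\Delta\|\le c_0+c_1f+c_2\|\bar s\|$.

Then, with $B=1+\ln(1+5A)$,
$$\operatorname{Av}\|\Delta_\tau\|\le c_0+\frac{c_1B}{K-k_0+1}.$$

*Proof.* Fix $\eta>0$. By (7) and bounded convergence, for each $\theta$ we can choose $\delta=\delta(\theta)\in(0,\delta_0]$ such that
$$\int_0^K\big(\mu\{\ell_\theta^\delta>t\}-e^{-t}\big)_+\,dt\le\eta e^{-K}.$$
Put $\varphi_\theta=\sum_k\mathbf 1_{S_{\theta,k}}$ and $h_\theta=(\ell_\theta^\delta\wedge K)+\varphi_\theta$.

If $\varphi_\theta(\xi)>0$, condition 2 shows that every index $k$ with $\xi\in S_{\theta,k}$ is at least $\ell_\theta^\delta(\xi)$. The largest such index is thus at least $h_\theta(\xi)-1$. It follows that $h_\theta\le K+1$ and
$$\mu\{h_\theta>t\}\le\mu\{\ell_\theta^\delta\wedge K>t\}+\sum_{k>t-1}Ae^{-k}\le\mu\{\ell_\theta^\delta\wedge K>t\}+5Ae^{-t}.$$

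Let $a_\tau$ be the acceptance probability given window $\tau$, and put $\lambda_\tau=\ln(1/a_\tau)\wedge K$. Given the past, $\xi_{\tau+M}$ has density at most $1/a_\tau$ with respect to $\mu$. If $a_\tau\ge e^{-K}$, integrating the tail bound gives
$$\mathbb E[h_\theta(\xi_{\tau+M})\mid\text{past}]\le\int_0^\infty\big(1\wedge(1+5A)e^{\lambda_\tau-t}\big)dt+\eta=\lambda_\tau+B+\eta.\tag{8}$$
If $a_\tau<e^{-K}$, the final bound still holds, because $h_\theta\le K+1$.

The quantity $\langle s',s'-s\rangle_\theta$ is Lipschitz in $\theta$, uniformly in the two batches. By (2), there is a radius $\rho(\theta)\in(0,\eta)$ such that, for large $M$,
$$\|\theta_\tau-\theta\|\le2\rho(\theta)\quad\Longrightarrow\quad\lambda_\tau\le\ell_\theta^\delta(\xi_\tau)\wedge K.\tag{9}$$
Cover $\Omega$ by finitely many balls with centers $\theta$ and radii $\rho(\theta)$, and let $\rho$ be the smallest radius. Let $\hat\theta_j$ be the center of the first ball that contains $\theta_{jM}$.

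Let $\mathcal E_j$ be the event that $\|\theta_\tau-\theta_{jM}\|\le\rho$ for all $\tau\in[jM,(j+2)M]$. This interval is covered by three sweeps starting at any update of the preceding sweep. Since the learner settles, the long-run average of $\mathbb P(\mathcal E_j^c)$ tends to zero as $M\to\infty$.

Let $\bar\lambda_j$ and $\bar\varphi_j$ be the averages of $\lambda_\tau$ and of $\varphi_{\hat\theta_j}(\xi_{\tau+M})$ over $jM\le\tau<(j+1)M$. For these $\tau$, the center $\hat\theta_j$ is determined by the past, so (8) applies to it. On $\mathcal E_j$, (9) applies at time $\tau+M$. Hence
$$\mathbb E\bar\lambda_{j+1}+\mathbb E[\bar\varphi_j\mathbf 1_{\mathcal E_j}]\le\mathbb E\bar\lambda_j+B+\eta+K\,\mathbb P(\mathcal E_j^c).$$
The terms $\mathbb E\bar\lambda_j\in[0,K]$ telescope. As $M\to\infty$, the long-run average of $\mathbb E[\bar\varphi_j\mathbf 1_{\mathcal E_j}]$ is therefore at most $B+\eta$.

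The batches in $\bar\varphi_j$ form the window at time $(j+1)M$. On $\mathcal E_j$, the normal equations show that their mean score at $\hat\theta_j$ has norm at most $2\kappa\eta$. Averaging condition 3 over $k$ gives, on $\mathcal E_j$ and for $jM\le\tau<(j+1)M$,
$$\|\Delta_\tau\|\le c_0+\frac{c_1\bar\varphi_j}{K-k_0+1}+(2\kappa c_2+2)\eta .$$
Off $\mathcal E_j$, use $\|\Delta_\tau\|\le1$. Take averages and let $\eta\to0$. ∎

*Proof of Theorem 3.* Put
$$\Lambda=\ln(1/\sigma^2),\quad\varepsilon=\Lambda^{-2},\quad k_0=\lceil4\ln\Lambda\rceil,\quad K=\lfloor\Lambda-6\ln\Lambda\rfloor,\quad D=nd .$$
Take $\sigma$ so small that $1\le k_0\le K$, $\kappa\varepsilon<1$ and $(D+1)e^{-k_0}<1$. Markov's inequality gives
$$\mu\{\|F\|>\varepsilon\}\le\kappa\sigma^2/\varepsilon^2\le\kappa\varepsilon e^{-K}.\tag{10}$$
Since $K-k_0+1\sim\Lambda$ and $\varepsilon=o(1/\Lambda)$, it remains to construct the sets in Lemma 4.

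**The case $\kappa=1$.** Here $s=F-\Delta$. For every $k$, take
$$S_{\theta,k}=S=\{\|F\|>\varepsilon,\ \langle F,\Delta\rangle>5\varepsilon^2\},\qquad\delta_0=\varepsilon^2 .$$
By (10), condition 1 holds with $A=\varepsilon$.

Suppose that $\ell_\theta^{\delta_0}(\xi)>k_0$. For a fresh batch, $\mathbb Es'=-\Delta$ and $\langle s',s'-s\rangle\le4$. Thus
$$\langle F,\Delta\rangle=\|\Delta\|^2+\langle\Delta,s\rangle\le\mathbb E\langle s',s'-s\rangle\le\delta_0+4e^{-k_0}\le5\varepsilon^2 .$$
Hence $\xi\notin S$, which proves condition 2.

Every batch satisfies $\langle F,\Delta\rangle\le5\varepsilon^2+\|\Delta\|(\varepsilon+\mathbf 1_S)$. The mean of $F$ over a list is $\Delta+\bar s$, so
$$\|\Delta\|^2\le5\varepsilon^2+\|\Delta\|(\varepsilon+f+\|\bar s\|).$$
This gives condition 3 with $c_0=4\varepsilon$ and $c_1=c_2=1$. Since $B\to1$, the bound holds with $c=1$.

**General $\kappa$.** Take $c_0=2\varepsilon$ and $\delta_0=\varepsilon^2/(3\kappa)$. If $\|\Delta\|\le2\varepsilon$, empty sets satisfy all three conditions. Assume from now on that $\|\Delta\|>2\varepsilon$.

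Helly's theorem states that a family of compact convex sets in $\mathbb R^D$ has a common point if every $D+1$ of its members do. Let $\mathcal C$ be the family of compact convex sets that contain a random score with probability greater than $1-e^{-k}$. Any $D+1$ of them intersect, so $\bigcap\mathcal C$ is nonempty. Let $V$ be its point of least $\theta$-norm. Since scores are bounded by $2\kappa$, we have $\|V\|\le2\kappa$, and $V$ belongs to every closed convex set of probability greater than $1-e^{-k}$.

By (10) and $G\succeq I$, one such set is the half-space $\{U:\langle U,\Delta\rangle\le-\|\Delta\|(\|\Delta\|-\varepsilon)\}$. Therefore
$$|V|_\theta\ge\frac{\|\Delta\|}{2\sqrt\kappa}>\frac{\varepsilon}{\sqrt\kappa}.\tag{11}$$
Define
$$S_{\theta,k}=\{\xi:\langle s_\theta(\xi),V\rangle_\theta\le|V|_\theta^2/2\}.$$

Every $U\in\bigcap\mathcal C$ satisfies $\langle U,V\rangle_\theta\ge|V|_\theta^2$. The compact convex set $\{U:\|U\|\le2\kappa,\ \langle U,V\rangle_\theta\le|V|_\theta^2/2\}$ is thus disjoint from $\bigcap\mathcal C$. By Helly's theorem, it is disjoint from the intersection of at most $D$ members of $\mathcal C$. This gives condition 1 with $A=D$.

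If $\ell_\theta^{\delta_0}(\xi)>k$, then the ball $\{U:\langle U,U-s\rangle_\theta\le\delta_0\}$ belongs to $\mathcal C$ and contains $V$. By (11),
$$\langle s,V\rangle_\theta\ge|V|_\theta^2-\delta_0>|V|_\theta^2/2 .$$
This gives condition 2.

Finally, projecting the mean score of a list onto $V$ gives
$$\|\bar s\|\ge(1-f)|V|_\theta/2-2\kappa f\ge|V|_\theta/2-3\kappa f .$$
With (11), this is condition 3 with $c_1=12\kappa^{3/2}$ and $c_2=4\sqrt\kappa$. ∎

## Appendix E. Proof of Proposition 1

Put $\beta=1-\alpha$ and $H=-\alpha\ln\alpha-\beta\ln\beta$. Let $Q(y,\cdot)$ be $\mu$ conditioned to avoid the interval between $y$ and $m$. The conditioning event has probability $a(y)=1-|\Phi(y)-\alpha|\ge\alpha\wedge\beta$.

Define $\pi$ by
$$\frac{d\pi}{d\mu}(y)=\begin{cases}\alpha/(Ha(y)),&y>m,\\ \beta/(Ha(y)),&y<m.\end{cases}$$
Using $a$ as the variable of integration on each side of $m$ shows that $\pi$ has mass one. At $y'>m$, the density of $\pi Q$ is
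$$\frac\alpha H\Big(\frac1{a(y')}-1\Big)+\frac\beta H\Big(\frac1\beta-1\Big)=\frac{\alpha}{Ha(y')}.$$
The case $y'<m$ is symmetric, so $\pi$ is invariant.

In two steps, the chain can reach $y'$ on its starting side through any point of the other side. It can reach $y'$ on the other side through any point between $m$ and $y'$. Hence $Q^2(y,\cdot)$ has density at least $(\alpha\wedge\beta)|\Phi(y')-\alpha|$. By Doeblin's bound, there is a constant $C$ such that $\|\nu-\pi\|_{\rm TV}\le C\|\nu Q-\nu\|_{\rm TV}$ for every probability measure $\nu$.

By Lemma 2, the conditional law of $y_{\tau+M}$ is within $|\Phi(\tilde m_\tau)-\alpha|/(\alpha\wedge\beta)$ of $Q(y_\tau,\cdot)$ in total variation. Let $\nu$ be the average of the laws of $y_0,\dots,y_{N-1}$. As $N\to\infty$ and then $M\to\infty$, we obtain $\|\nu Q-\nu\|_{\rm TV}\to0$, and hence $\nu\to\pi$.

The mean of $\nu$ differs from the average of $\mathbb Em_\tau$ by $O(M/N)$. Therefore $\int(y-m)\,d\pi=0$. Writing the positive and negative parts as integrals of tail probabilities gives (4). ∎

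## Appendix F. Proof of Proposition 2

Put $\rho=\eta^2/(6\kappa)$. Markov's inequality gives
$$\mathbb P(\|\Theta_t^{\rm w}-\Theta^*\|>\rho)\le r:=\frac{36\kappa^3\sigma^2}{M\eta^4}.$$
Outside this event, the loss of $\Theta_t^{\rm w}$ on the newest batch $\xi$ exceeds that of $\Theta^*$ by at most $2\sqrt\kappa\rho+\kappa\rho^2\le\eta^2/2$.

Suppose that $\|\hat\Theta_{t-1}-\Theta^*\|>\eta$. This error is at most 1, as in Lemma 1. Given the past, $J_\xi(\hat\Theta_{t-1})-J_\xi(\Theta^*)$ has mean at least $\eta^2$ and is at most $4\kappa$. It therefore exceeds $\eta^2/2$ with probability at least $\eta^2/(8\kappa)$. In that case, any candidate within $\rho$ of $\Theta^*$ is deployed.

Since $\rho\le\eta$, the probabilities $P_t=\mathbb P(\|\hat\Theta_t-\Theta^*\|>\eta)$ satisfy
$$P_0\le r,\qquad P_t\le\Big(1-\frac{\eta^2}{8\kappa}\Big)P_{t-1}+r .$$
Hence $P_t\le8\kappa r/\eta^2$ for all $t$. ∎
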